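# Automatic Pattern Recognition with General Kernels: The Cost of Tuning Is Logarithmic

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A testing sequence of length m is used to set the parameters of a discrimination rule built from n training pairs. For the Gaussian kernel with two or more smoothing factors, the known bounds on the shatter coefficient say nothing unless m is much larger than n. We show that this coefficient can be bypassed. Whatever the distribution, a semialgebraic decision about an average of n iid vectors can be inferred from questions about s of them at a time, except with a probability that decreases rapidly in s, uniformly in n. As a result, any such rule whose terms are given by an explicit formula with p real parameters can be tuned at an expected cost of order √(p log(nm)/m). No condition is placed on the distribution, the margins, or the size of the parameters, and for m = n the order is best possible. The theorem covers kernel rules with arbitrary quadratic metrics, local polynomial rules, and softmax attention. The regular histogram, which has one parameter, admits no such bound.**

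*Index Terms*—**Automatic parameter selection, distribution-free bound, kernel rule, Littlewood–Offord problem, probability of error, shatter coefficient, softmax attention.**

## I. Introduction

Most discrimination rules have free parameters. Devroye [6] analyzed the simplest way of letting the data set them: a class of rules is built from a training sequence of length $n$, and one rule is picked with a testing sequence of length $m$. The loss is governed by the shatter coefficient $S(n,m)$, the largest number of ways in which the class can label $m$ points. For the uniform product kernel with $d$ smoothing factors he found $S(n,m)\le (mn)^d+1$. The loss is then of order $\sqrt{d\log(mn)/m}$, and a testing sequence slightly longer than $\log n$ suffices. He also raised the question of general kernels.

The count was later extended to other kernels, among them the Gaussian kernel with one smoothing factor, where Descartes' rule of signs applies [7, Ch. 25]. With two smoothing factors one must count the sign patterns of exponential sums with $n$ terms in two variables. The general tool is the theorem of Karpinski and Macintyre [16] (see [2] for its use in parameter tuning), which gives only $\log S(n,m)=O(n^2+\log m)$. The root counts behind that theorem are exponential in the number of terms, and making them polynomial is a long-standing problem; see the discussion in [3].

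We solve the statistical problem without solving the geometric one. The coefficient $S(n,m)$ refers to the worst training sequence, and a random training sequence turns out to be much simpler.

The data $Z_i=(X_i,Y_i)$, $1\le i\le n+m$, are iid in $R^d\times\{0,1\}$, with $n,m\ge2$. The first $n$ pairs form the training sequence. A *voting family* consists of functions $w_\theta(x,z)\in R^q$, $\theta\in\Theta$, and a set $G\subset R^q$ that is semialgebraic, i.e., a Boolean combination of finitely many polynomial inequalities. Its rules are
$$\phi_\theta(x)=1\quad\text{if and only if}\quad \frac1n\sum_{i=1}^n w_\theta(x,Z_i)\in G .$$
The family is *additive* if $q=1$ and $G$ is $(0,\infty)$ or $[0,\infty)$, as for kernel rules. It is *$(p,T)$-explicit* if $\Theta\subset R^p$ and $w_\theta(x,z)$ can be computed from $(\theta,x,z)$ in at most $T$ steps, each an arithmetic operation, an exponential, or a jump on a comparison. We write $L_n(\theta)$ for the probability of error of $\phi_\theta$ given the training sequence. Suprema and selections are assumed measurable.

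**Theorem 1:** For every $(p,T)$-explicit voting family, the selection $\hat\theta$ of Section IV satisfies, for all $n$, $m$, and all distributions,
$$E\,L_n(\hat\theta)-\inf_{\theta}E\,L_n(\theta)\le C\,\frac{\sqrt{p\log(nm)}+pT}{\sqrt m}.$$
The constant $C$ depends on $G$ only, and is absolute for additive families.

Thus every explicit kernel enjoys the rate found in [6] for the uniform kernel. The setting differs from [6] in two respects. The selection charges extra for decisions that rest on a very close vote, and the benchmark is $\inf E L_n$, as in [8], instead of $E\inf L_n$. Section VIII shows that neither difference can be removed from the general theory. If every test point has its own training sequence, the plain error count converges uniformly at the same rate (Section VI).

Several ideas are borrowed. Maximal dissociated sets come from inverse Littlewood–Offord theory (Tao and Vu [19]). Decoupling is used as in Costello, Tao, and Vu [5]. Fox, Kwan, and Spink [13] and Grebennikov and Kwan [14] bound the probability that a random sum lies exactly on a variety; we need a neighborhood of the variety, of a size and shape dictated by the distribution. The inference of signs from simple queries appears in Kane *et al.* [15], and charging for close decisions goes back to margin bounds [18]. Bürgisser, Ergür, and Tonelli-Cueto [4] showed that Gaussian coefficients make expected root counts polynomial. Here the randomness may be purely discrete.

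## II. The Depth of a Vote

Fix $G$ and $n$, and consider a sequence $w_1,\dots,w_n$ in $R^q$ with sum $S$. Its *decision* is whether $S/n\in G$.

An *$s$-probe* picks indexes $i_1,\dots,i_s$, repetitions allowed, and forms the vectors and the box
$$v_a=\sum_{j=1}^s c_{aj}w_{i_j}\quad(0\le a\le q),\qquad \mathcal B=v_0+\sum_{a=1}^q[0,1]\,v_a .$$
The $c_{aj}$ are multiples of $n^{-2}$ in $[-q-1,q+1]$. The probe asks one of three questions: whether $0\in\mathcal B$, whether $\mathcal B\subset G$, or whether $\mathcal B\cap G=\emptyset$. The number of $s$-probes is at most
$$N_s=3n^s\big(2(q+1)n^2+1\big)^{(q+1)s}.$$

The *depth* of the sequence is the least $s\ge1$ such that all sequences with the same answers to all $s$-probes have the same decision. It is at most $n$, since we may take $v_0=S/n$ and $v_1=\dots=v_q=0$. Every $s$-probe is also an $(s+1)$-probe. Hence the answers to the $s$-probes determine whether the depth is at most $s$ and, if it is, they determine the depth and the decision.

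**Theorem 2:** In the additive case, for iid real $W_1,\dots,W_n$ with any distribution,
$$P(\text{depth}>s)\le 12\,s\,2^{-s}.$$

The proof rests on a deterministic lemma, valid for all $q$. A *signed sum* is a linear combination with coefficients in $\{-1,0,1\}$. It is *nontrivial* if some coefficient is nonzero. We will also use the following consequence of Cramer's rule. If a basis of largest volume for the span of finitely many vectors is chosen among them, then all of them have coordinates in $[-1,1]$.

**Lemma 1:** Let $\Omega\subset R^q$ be convex and symmetric about $0$. Assume that

a) any $t$ of the $w_i$ have a nontrivial signed sum in $\Omega$;

b) $(S+q\Omega)/n$ is contained in $G$ or is disjoint from $G$.

Then the depth is at most $t+q$.

*Proof of Lemma 1:* Let $J$ be a maximal set of indexes without a nontrivial signed sum in $\Omega$. Then $|J|<t$, and for each $i\notin J$ there is a residual
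$$r_i=w_i-\sum_{j\in J}e_{ij}w_j\in\Omega,\qquad e_{ij}\in\{-1,0,1\}.$$
We have $S=U+\sum_{i\notin J}r_i$, where $U=\sum_{j\in J}(1+\sum_i e_{ij})w_j$ has integer coefficients of size at most $n$.

Choose among the residuals a basis of largest volume for their span, and pad it with zeros to obtain $b_1,\dots,b_q$. Write $r_i=\sum_a\gamma_{ia}b_a$ with $|\gamma_{ia}|\le1$, and put $k_{ia}=\lfloor n\gamma_{ia}\rfloor$. Then
$$0\in n^{-2}\Big(\sum_a k_{ia}b_a-nr_i\Big)+\sum_a[0,1]\,n^{-2}b_a\qquad(i\notin J).\tag{1}$$
Summation over $i$ gives
$$\frac Sn\in\mathcal B:=n^{-2}\Big(nU+\sum_{i,a}k_{ia}b_a\Big)+\sum_a[0,1]\,\frac{b_a}n .\tag{2}$$
Since each $b_a\in\Omega$, it follows that $\mathcal B\subset(S+q\Omega)/n$. So $\mathcal B$ is contained in $G$ or is disjoint from it.

This last fact and the relations (1) are answers to $(t+q)$-probes. For another sequence, define $r_i,b_a,U$ by the same linear formulas. If it gives the same answers, it satisfies (1), hence (2), and so has the same decision. ■

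*Proof of Theorem 2:* Put $t=s-1$. We may assume $1\le t\le n$. Generate the sample by drawing a pool of $2n$ values and then a uniformly random half $H$ of its indexes. Condition on the pool.

For each $t$-subset of the pool, take the least absolute value of its nontrivial signed sums. Let $\delta$ be the largest of these numbers, attained at the subset $I$. With $\Omega=[-\delta,\delta]$, condition a) holds for every $H$. Condition b) holds if $\delta=0$ or $|S|>\delta$.

Suppose $\delta>0$. The subset sums of $I$ are at least $\delta$ apart. Given $H\setminus I$, at most three choices of $H\cap I$ therefore lead to $|S|\le\delta$. The number of possible sets $H\setminus I$ is at most
$$(t+1)\max_j\binom{2n-t}{j}\le \frac{(t+1)2^{2n-t}}{\sqrt n}.$$
As $\binom{2n}{n}\ge4^n/(2\sqrt n)$, condition b) fails with probability at most $6(t+1)2^{-t}$. Now apply Lemma 1. ■

*Remark 1—Margins:* Theorem 2 does not say that $|S|$ is large compared with the terms. With constant probability the terms can cancel to any prescribed precision, as they do for a wide Gaussian kernel on a tight cluster with balanced labels. The theorem says that relations among a few terms nearly always account for the cancellation.

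## III. Several Sums

When $q>1$, the boundary of $G$ may be curved, and the sum may fluctuate on unrelated scales in different directions. The conclusion survives.

**Theorem 3:** For every semialgebraic $G\subset R^q$ there are $C,c>0$ such that, for all $n$ and all iid $W_1,\dots,W_n$ in $R^q$,
$$P(\text{depth}>s)\le Ce^{-c\sqrt s}.$$

Three lemmas prepare the proof. Call real numbers *$\delta$-separated* if all their nontrivial signed sums exceed $\delta$ in absolute value.

**Lemma 2:** Let $k,s\le n$ and $l=\lfloor n/k\rfloor$. Define $\eta>0$ by
$$\eta^2=(s+1)\Big(1-\frac1{8k}\Big)^{\lfloor s/(4k)\rfloor}.$$
For iid real $V_1,V_2,\dots$ and a closed interval $A$ of length $\delta\ge0$,
$$P(V_1+\dots+V_l\in A)\;P(\text{some $s$ of }V_1,\dots,V_n\text{ are $\delta$-separated})\le\eta^2 .$$

*Proof of Lemma 2:* Draw a pool of $n+l$ values and a uniformly random $l$-subset $H$. The left side is the probability that the sum over $H$ is in $A$ and that the complement of $H$ contains a separated $s$-set. Condition on the pool and fix a separated $s$-set $I$ in it. If there is none, the event is impossible.

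Given $H\setminus I$, at most one choice of $H\cap I$ puts the sum in $A$. The probability is thus at most
$$\sum_{j=0}^s\binom{n+l-s}{l-j}\Big/\binom{n+l}{l}.$$
The $j$th term is the probability that $H\cap I$ is a prescribed $j$-set. Examine $\lfloor s/(4k)\rfloor\le l/2$ elements of $I$ in turn. Each belongs to $H$ with conditional probability between $l/(2n+2l)\ge1/(8k)$ and $l/(n+l/2)\le2/3$. So each prescribed outcome has conditional probability at most $1-1/(8k)$. ■

The next lemma adapts Auerbach's basis to a function that need not be convex.

**Lemma 3:** Let $\rho$ be the minimum of finitely many seminorms on $R^q$. There is a basis $\lambda_1,\dots,\lambda_q$, with dual basis $v_1,\dots,v_q$, such that
$$\rho(\lambda_a)\,|\lambda\cdot v_a|\le2\rho(\lambda)\qquad\text{for all }\lambda\text{ and }a.$$

*Proof of Lemma 3:* Let $N$ be the span of the zeros of $\rho$, and choose a basis $\lambda_1,\dots,\lambda_e$ of $N$ among these zeros. The claim is trivial for $a\le e$. Each seminorm has its kernel in $N$, so $\rho\ge c\,\mathrm{dist}(\cdot,N)$ for some $c>0$. Consequently
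$$\prod_{a>e}\rho(\lambda_a)\big/|\det(\lambda_1,\dots,\lambda_q)|$$
has a positive infimum over all completions of the basis. Choose a completion within a factor $2$ of it. If $a>e$ and $\lambda\cdot v_a\ne0$, replacing $\lambda_a$ by $\lambda$ multiplies this quantity by $\rho(\lambda)/(\rho(\lambda_a)|\lambda\cdot v_a|)$. That factor must be at least $1/2$. ■

For a list $E$ of vectors, put $\mathrm{zon}(E)=\sum_{\Delta\in E}[-1,1]\Delta$. The last lemma is an inequality of Markov type on the vertices of a cube of arbitrary shape.

**Lemma 4:** Let $k=q(D+1)$. Any vectors $\Delta_1,\dots,\Delta_k\in R^q$ contain a sublist $E_0$ of length $q$ with the following property. For every polynomial $Q$ of degree at most $D$, every $y$, every $\tau\in[0,1]$, and every $z\in\tau\,\mathrm{zon}(E_0)$,
$$|Q(y+z)-Q(y)|\le C_0\tau M,\qquad M=\max_{A\subset\{1,\dots,k\}}\Big|Q\Big(y+\sum_{i\in A}\Delta_i\Big)\Big| .$$
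Here $C_0\ge1$ depends on $q$ and $D$ only.

*Proof of Lemma 4:* Choose $E_D,E_{D-1},\dots,E_1$ in this order, each a basis of largest volume, taken from the vectors not yet used, for the span of those vectors. Let $E_0$ consist of $q$ remaining vectors. Then $E_i\subset\mathrm{zon}(E_j)$ whenever $i\le j$.

Let $Q^{(j)}$ be the $j$th derivative of $Q$ at $y$, a symmetric multilinear form. Let $M_j$ be the maximum of $|Q^{(j)}(f_1,\dots,f_j)|$ over $f_i\in\mathrm{zon}(E_i)$, $1\le i\le j$. It is zero if one of these $E_i$ is empty.

Otherwise take $e_i\in E_i$ for $1\le i\le j$. The mixed difference of $Q$ at $y$ with steps $e_1,\dots,e_j$ has absolute value at most $2^jM$. By Taylor's formula it equals $Q^{(j)}(e_1,\dots,e_j)$ plus a bounded number of terms of the form
$$c\,Q^{(h)}(e_1,\dots,e_j,f_{j+1},\dots,f_h),\qquad j<h\le D,\quad 0<c\le1 .$$
Each $f_i$ is one of $e_1,\dots,e_j$, and so lies in $\mathrm{zon}(E_i)$. Such a term is therefore at most $M_h$ in absolute value. By multilinearity, $M_j\le C(M+\sum_{h>j}M_h)$. Downward induction gives $M_j\le C'M$ for $1\le j\le D$.

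Finally, $z\in q\tau\,\mathrm{zon}(E_i)$ for every $i$. Hence $|Q^{(j)}(z,\dots,z)|\le(q\tau)^jM_j$, and Taylor's formula finishes the proof. ■

*Proof of Theorem 3:* Let $D\ge1$ bound the degrees of the polynomials defining $G$, and put $k=q(D+1)$. It suffices to prove
$$P(\text{depth}>s^2+q)\le Ce^{-cs}.$$
Take $\eta$ from Lemma 2. We may assume $s\le n$, and that $s$ is so large that $s\ge k$, $\eta<1$, and $2^s>(2s^2+1)^q$.

We may also assume that $W_1$ takes finitely many values. Indeed, $n$ draws from the empirical measure of $N$ observations have, unconditionally, a law within total variation $n^2/N$ of that of $(W_1,\dots,W_n)$, and $N$ is arbitrary.

*Step 1: the set $\Omega$.* Let $B$ be the sum of $l=\lfloor n/k\rfloor$ of the $W_i$. Let $\rho(\lambda)$ be the length of the shortest closed interval containing $\lambda\cdot B$ with probability at least $\eta$. This is the least width in direction $\lambda$ of finitely many finite sets, so Lemma 3 applies. Put $\rho_a=\rho(\lambda_a)$, $u_a=\rho_av_a$, and
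$$\Omega=\sum_a[-1,1]u_a=\{y:|\lambda_a\cdot y|\le\rho_a\text{ for all }a\}.$$
Lemma 3 gives $\rho(\lambda)\ge|\lambda\cdot u_a|/2$. If $\rho(\lambda)>0$, cutting an interval into pieces shorter than $\rho(\lambda)$ shows that
$$P(\lambda\cdot B\in A)\le(L+1)\eta\quad\text{for intervals $A$ of length at most }L\rho(\lambda).\tag{3}$$

*Step 2: condition a).* By Lemma 2, with probability at least $1-q\eta$ there is no $a$ for which $s$ of the numbers $\lambda_a\cdot W_i$ are $\rho_a$-separated. Assume this, take any $t=s^2$ indexes, and fix $a$.

A maximal separated subset of the $t$ numbers $\lambda_a\cdot W_i$ has fewer than $s$ elements. Each of the $t$ numbers is within $\rho_a$ of a signed sum of these elements. Every subset sum is thus within $t\rho_a$ of one of $(2t+1)^{s-1}$ numbers. So all subset sums are covered by $(2t+1)^s$ closed intervals of length $\rho_a$.

Since $2^t>(2t+1)^{qs}$, two different subsets share an interval for every $a$. The difference of their vector sums is a nontrivial signed sum in $\Omega$.

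*Step 3: differences of block sums are large.* Write $S=B_1+\dots+B_k+R$, where the $B_i$ are sums over disjoint blocks of length $l$. Let $B_i'$ be independent copies, and put $\Delta_i=B_i'-B_i$ and $\Lambda=2C_0q^2$. We claim that, except with probability $C\eta$,
$$\Lambda u_a\in\mathrm{zon}(E)\quad\text{for all $a$ and all lists $E$ of $q$ of the }\Delta_i.\tag{4}$$

If (4) fails for $a$ and $E$, a separating hyperplane shows that the polyhedron
$$\{\lambda:\ \Lambda\,\lambda\cdot u_a=1,\ \ |\lambda\cdot\Delta|\le1\text{ for }\Delta\in E\}$$
is nonempty. A minimal face of it is an affine subspace, defined by $\Lambda\,\lambda\cdot u_a=1$ and at most $q-1$ equations $\lambda\cdot\Delta=\pm1$. There are at most $3^q$ such systems.

Fix one system and let $\lambda$ be its solution of least norm, if it is solvable. Then $\rho(\lambda)\ge1/(2\Lambda)$, and $\lambda$ is independent of some $\Delta_i\in E$ that the system does not use. By (3), conditionally on $\lambda$ and $B_i$, the probability that $|\lambda\cdot\Delta_i|\le1$ is at most $(4\Lambda+1)\eta$. A union bound proves the claim.

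*Step 4: condition b).* Let $Q(y)$ be one of the polynomials defining $G$, evaluated at $y/n$. Call $y$ *split* if the sign of $Q$ (positive, negative, or zero) is not constant on $y+q\Omega$. Let $F_j$ be the event that all points $S+\sum_{i\in A}\Delta_i$, $A\subset\{1,\dots,j\}$, are split.

Given all the variables other than $B_{j+1}$ and $B'_{j+1}$, the event $F_{j+1}$ is the intersection of two independent copies of $F_j$. Hence $P(F_{j+1})\ge P(F_j)^2$, and
$$P(S\text{ is split})^{2^k}\le P(F_k).$$

Assume (4), and let $y$ maximize $|Q|$ among the $2^k$ points. Apply Lemma 4 at $y$, changing the signs of the $\Delta_i$ as needed. By (4),
$$q\Omega\subset(q^2/\Lambda)\,\mathrm{zon}(E_0)=\mathrm{zon}(E_0)/(2C_0).$$
Thus $|Q(y+z)-Q(y)|\le|Q(y)|/2$ for all $z\in q\Omega$, and $y$ is not split. This includes the case $Q(y)=0$. Therefore $P(F_k)\le C\eta$.

Condition b) holds if $S$ is split for none of the finitely many polynomials. By Lemma 1,
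$$P(\text{depth}>s^2+q)\le q\eta+C\eta^{2^{-k}},$$
and $\eta$ decreases exponentially in $s$. ■

## IV. The Selection Rule

Consider $M$ questions of the three kinds in Section II. Each has its own points $x,z_1,\dots,z_s$ and its own real coefficients, and is asked of the vectors $w_\theta(x,z_1),\dots,w_\theta(x,z_s)$. Let $\Pi_s(M)$ be the largest possible number of answer vectors as $\theta$ ranges over $\Theta$. This *few-term shatter coefficient* does not involve $n$, and it will replace $S(n,m)$.

Let $\pi_s$ be the bound on $P(\text{depth}\ge s)$ just obtained. It is $\min(1,24s2^{-s})$ for additive families and $\min(1,Ce^{-c\sqrt s})$ otherwise, with $C$ so large that $\pi_1=1$. Put
$$H_s=\log\big(2+\Pi_s(2mN_s)\big),\qquad \alpha_s=\sqrt{\frac{H_s}{m\pi_s}},$$
$$\gamma_s=\min\Big(\pi_s,\sqrt{\frac{\pi_sH_s}{m}}\Big),\qquad \Gamma=\sum_{s\ge1}\gamma_s .$$
The $\alpha_s$ are nondecreasing and unbounded. Let $s^*$ be the number of them that do not exceed $1$.

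Write $d_\theta(x)$ for the depth of $w_\theta(x,Z_1),\dots,w_\theta(x,Z_n)$. A test pair $(x,y)$ is charged
$$\begin{cases}(1+\alpha_s)\,I_{[\phi_\theta(x)\ne y]}&\text{if }d_\theta(x)=s\le s^*,\\ 2&\text{if }d_\theta(x)>s^*.\end{cases}$$
Let $\tilde L(\theta)$ be the average charge over the testing sequence, and let $\hat\theta$ minimize it. The selected rule $\phi_{\hat\theta}$ is an unmodified member of the family. We make no claim about the computational cost of the minimization.

**Theorem 4:** For every voting family and every distribution,
$$E\,L_n(\hat\theta)-\inf_\theta E\,L_n(\theta)\le7\,\Gamma .$$
Moreover, for every fixed training sequence, the expectation over the testing sequence satisfies
$$E_n\sup_\theta\big(L_n(\theta)-\tilde L(\theta)\big)_+\le\tfrac92\,\Gamma .\tag{5}$$

We use symmetrization with an offset, as in [17]. Below, $\mu_m$ is the empirical measure of $m$ iid points with law $\mu$.

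**Lemma 5:** Suppose that a class of $\{0,1\}$-valued functions takes at most $e^H-1$ vectors of values on any $2m$ points. For $0<\alpha\le1$, both
$$E\sup_f\big(\mu f-(1+\alpha)\mu_mf\big)_+\quad\text{and}\quad E\sup_f\big(\mu_mf-(1+\alpha)\mu f\big)_+$$
are at most $9H/(4\alpha m)$.

*Proof of Lemma 5:* Add the zero function to the class. Let $f_j,f_j'$ be the values of $f$ on two independent samples. By Jensen's inequality both quantities are at most $m^{-1}E\sup_f\sum_j(f'_j-(1+\alpha)f_j)$. Exchanging the points of each pair at random turns the sum into
$$\xi_f=\sum_j\Big[\big(1+\tfrac\alpha2\big)\sigma_j(f_j'-f_j)-\tfrac\alpha2(f'_j+f_j)\Big],$$
with independent random signs $\sigma_j$. Put $\beta=\alpha/(1+\alpha/2)^2$. Since $(f'_j-f_j)^2\le f'_j+f_j$ and $\cosh u\le e^{u^2/2}$, we have $Ee^{\beta\xi_f}\le1$ given the samples. There are at most $e^H$ different variables $\xi_f$. Their maximum therefore has mean at most $H/\beta\le 9H/(4\alpha)$. ■

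*Proof of Theorem 4:* If $s^*=0$, then $\Gamma\ge1$ and there is nothing to prove. Otherwise
$$\gamma_s=\alpha_s\pi_s=\frac{H_s}{m\alpha_s}\ \ (s\le s^*),\qquad \frac{H_{s^*}}m\le\gamma_{s^*},\qquad\gamma_{s^*+1}=\pi_{s^*+1}.\tag{6}$$
Fix the training sequence, and let $\mu$ be the law of $(X,Y)$. Define
$$f_{\theta,s}=I_{[\phi_\theta(x)\ne y,\ d_\theta(x)=s]},\qquad g_\theta=I_{[d_\theta(x)>s^*]}.$$
On $2m$ given pairs, the values of $f_{\theta,s}$ are determined by the answers to at most $2mN_s$ probes. Lemma 5 thus applies to this class with $H=H_s$ and $\alpha=\alpha_s$. It applies to the $g_\theta$ with $H=H_{s^*}$ and $\alpha=1$. Now
$$L_n(\theta)-\tilde L(\theta)\le\sum_{s\le s^*}\big(\mu f_{\theta,s}-(1+\alpha_s)\mu_mf_{\theta,s}\big)+(\mu g_\theta-2\mu_mg_\theta),$$
and (5) follows from (6).

Next fix $\theta$ and let the training sequence be random. For each $x$ the vectors $w_\theta(x,Z_i)$ are iid, so $P(d_\theta(X)\ge s)\le\pi_s$. Hence
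$$E\tilde L(\theta)\le EL_n(\theta)+\sum_{s\le s^*}\alpha_s\pi_s+2\pi_{s^*+1}\le EL_n(\theta)+2\Gamma .$$
Combine this with (5) and $\tilde L(\hat\theta)\le\tilde L(\theta)$. ■

## V. Consistency and Asymptotic Optimality

Call a voting family *tame* if, for each fixed $s$, $\Pi_s(M)$ is bounded by a polynomial in $M$. Nothing is assumed about how the polynomial depends on $s$.

**Theorem 5:** Consider a tame family, and let $n\to\infty$ and $m/\log n\to\infty$. Then $\Gamma\to0$. The selected rule is consistent for every distribution for which some deterministic sequence $\theta_n$ is consistent. Furthermore,
$$\limsup_{n\to\infty}\frac{EL_n(\hat\theta)-L_{\rm Bayes}}{\inf_\theta EL_n(\theta)-L_{\rm Bayes}}\le1$$
whenever the denominator divided by $\Gamma$ tends to infinity.

*Proof of Theorem 5:* For fixed $s$ we have $H_s=O(\log(nm))$, so $\gamma_s\to0$. Since $\gamma_s\le\pi_s$ and $\sum\pi_s<\infty$, dominated convergence gives $\Gamma\to0$. The rest follows from Theorem 4. ■

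## VI. Many Training Sequences

Sometimes one parameter must serve many discrimination problems, as in in-context learning. A *task* consists of a training sequence $Z_1,\dots,Z_n$ and one pair $(X,Y)$. Given a latent variable, the $Z_i$ are iid and independent of $(X,Y)$. Let $R(\theta)$ be the probability that $\phi_\theta$ errs on a random task. Let $\hat R(\theta)$ be its frequency of error on $m$ iid tasks.

**Theorem 6:** For every voting family and every distribution of tasks,
$$E\sup_\theta|\hat R(\theta)-R(\theta)|\le8\,\Gamma .$$

*Proof of Theorem 6:* Assume $s^*\ge1$. Regard $f_{\theta,s}$ and $g_\theta$ as functions of a task, and let $\mu$ be the law of a task. Lemma 5 still applies, because each question in the definition of $\Pi_s$ has its own points. In addition, we now have $\mu f_{\theta,s}\le\pi_s$ and $\mu g_\theta\le\pi_{s^*+1}$ for all $\theta$.

The difference $|\mu_mf_{\theta,s}-\mu f_{\theta,s}|$ is at most $\alpha_s\pi_s$ plus the two suprema in Lemma 5. By (6), its supremum has mean at most $\frac{11}2\gamma_s$. The errors at depth greater than $s^*$ contribute at most $\max(\mu_mg_\theta,\mu g_\theta)$. The supremum of this has mean at most $2\gamma_{s^*+1}+\frac94\gamma_{s^*}$. Add these bounds. ■

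*Remark 2—Selection Without Depths:* For an additive family, suppose that $2n$ training pairs are available. Classify each test point with its own random half of them, and minimize the plain error count. The proof of Theorem 2 was conditional on such a pool, so the proof of Theorem 6 applies given the pool. The selected parameter, used with a fresh random half, has expected probability of error at most $\inf_\theta EL_n(\theta)+16\Gamma$.

## VII. Computation of $\Pi_s(M)$

### A. Explicit Families

We use the following form of the Karpinski–Macintyre bound [16], [1, Theorem 8.14]. If a $\{0,1\}$-valued function of $p$ real parameters and a real input vector is computed in at most $t$ steps of the kinds listed in Section I, then on any $M$ inputs it takes at most $M^p\exp(Cp^2t^2)$ vectors of values. The constant $C$ is absolute.

*Proof of Theorem 1:* By the Tarski–Seidenberg theorem, each of the three questions is a fixed Boolean combination of polynomial inequalities in $v_0,\dots,v_q$. A question about $s$ terms is therefore answered in $t\le CsT$ steps, with $C$ depending on $G$. Since $\log N_s\le Cs\log n$,
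$$H_s\le Cs^2\big(p\log(nm)+p^2T^2\big).$$
Thus
$$\Gamma\le C\,\frac{\sqrt{p\log(nm)}+pT}{\sqrt m}\sum_s s\sqrt{\pi_s}.$$
The series converges, and Theorem 4 applies. ■

### B. Kernel-Based Rules

Take $w_\theta(x,Z_i)=(2Y_i-1)K_\theta(x,X_i)$. For the Gaussian product kernel with $d$ unrestricted smoothing factors, $p=d$ and $T=O(d)$. The loss is at most
$$C\Big(\sqrt{\frac{d\log(nm)}m}+\frac{d^2}{\sqrt m}\Big).$$
The Gaussian kernel rule is universally consistent when $h\to0$ and $nh^d\to\infty$ [7, Theorem 10.1]. So the automatic rule is universally consistent as soon as $m/\log n\to\infty$.

Theorem 1 applies equally to $\exp(-(x-x')^{\top}A(x-x'))$ with $A$ an arbitrary matrix, to Cauchy and logistic kernels, and to kernels evaluated on features computed by a sigmoid or ReLU network with free weights.

Theorem 5 reaches further. A family of sets definable in an o-minimal structure has polynomial shatter coefficients [10, Ch. 5]. So a voting family is tame whenever $w$ is so definable. By [11], this includes all formulas built from exponentials, logarithms, real powers, and analytic functions restricted to compact boxes.

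### C. Local Polynomial Rules

Fit a polynomial of fixed degree to the labels by least squares with explicit weights $K_\theta(x,X_i)$, taking the solution of least norm. Decide class 1 if the fitted value at $x$ exceeds $1/2$. The entries of the normal equations are averages over the training sequence, and the decision is semialgebraic in them. Theorem 1 applies, with no regularization and no condition on the design.

### D. Softmax Attention

An attention head averages values $V_\theta Z_i$ with weights proportional to $\exp(x^{\top}A_\theta Z_i)$. If the decision is the sign of an affine function of this average, multiplication by the denominator makes the family additive.

For several heads followed by a ReLU network, let $w_\theta$ list the terms of all numerators and denominators. Append $x$ and the network weights as coordinates that do not depend on $Z_i$. The decision is then semialgebraic in the average.

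By Theorem 6, the classification error of such a block, for a fixed architecture and conditionally iid contexts of length $n$, converges uniformly at the rate $\sqrt{\log(nm)/m}$. Earlier bounds with little or no dependence on $n$ restrict the norms of weights and inputs and use a Lipschitz loss [12], [20], or concern hard attention [21]. The logarithmic bound of [21] depends on the absence of exponentials, as noted in the study of softmax VC dimension in [9]. Those papers allow arbitrary contexts, which we do not.

## VIII. Limits of Automatic Selection

In this section $m=n$ and $G=(0,\infty)$. A *selector* is any choice of $\theta$ based on all $2n$ pairs. Its *regret* is the left side of Theorem 1.

### A. The Order in Theorem 1

**Theorem 7:** For every $p$ there is an additive $(p,O(p))$-explicit family such that, for all large $n$, every selector has regret at least $c\sqrt{p\log n/n}$ for some distribution. The constant $c>0$ is absolute.

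*Proof of Theorem 7:* Let $\theta\in[1,\infty)^p$. At a point $(a,b,0)$ with $a\in\{1,\dots,p\}$, a training pair located at $(a,b,\theta_a)$ casts its label as its vote. All other votes are zero.

Put $\ell=\lfloor\frac12\log_2n\rfloor$ and $V=p\ell$. Spread mass $1/2$ evenly over the points $(a,b,j)$ with integers $1\le a\le p$, $1\le b\le\ell$, $1\le j\le2^\ell$. Label each by the $b$th binary digit of $j-1$. All rules agree on these points. With probability $1-o(1/n)$ all of them occur in the training sequence. On that event, each labeling of the $V$ points $(a,b,0)$ is produced by a deterministic $\theta$.

Give each of these $V$ points mass $1/(2V)$ and $P(Y=1\mid X)=1/2\pm\epsilon$, with independent random signs and $\epsilon=c'\sqrt{V/n}$. Changing one sign changes the law of the data by $O(n\epsilon^2/V)$ in Kullback–Leibler divergence. For small $c'$, Pinsker's inequality shows that any selector misses each Bayes decision with probability at least $1/4$. The average regret is at least $\epsilon/4-o(1/n)$. ■

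### B. Histogram Rules

Consider the regular histogram on the line, with votes $(2Y_i-1)I_{[\lfloor x/h\rfloor=\lfloor X_i/h\rfloor]}$ and $h>0$. Devroye [6, Sec. VI-H] remarked that its shatter coefficient is very large. The difficulty is real, and shows that counting parameters is not enough.

**Theorem 8:** For $n\ge100$, every selector of $h$ has regret at least $1/2000$ for some distribution.

*Proof of Theorem 8:* Let $k=\lceil n/100\rceil$. For $1\le b\le k$ place atoms at $64^b-\frac14$, $64^b$, and $64^b+\frac14$. The middle atoms have mass $1/(400k)$ each, and the outer atoms share the rest equally. Left atoms have label 0 and right atoms label 1. The $b$th middle atom has label $(1+\sigma_b)/2$, for independent random signs $\sigma_b$.

A middle atom is absent from the data with probability at least $1/2$. Any selector therefore has average error at least $1/1600$.

Now take $1/h=1+\frac18\sum_b\sigma_b64^{-b}$. After division by $h$ and subtraction of an integer, the $b$th triple lies within $0.01$ of $\sigma_b/8+\{-\frac14,0,\frac14\}$. The middle atom thus shares a cell with the outer atom of its own label, and the other outer atom is alone. An error requires an outer atom to be missing from the training sequence. Hence $EL_n(h)\le e^{-24}$. ■

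### C. The Charge and the Benchmark

**Theorem 9:** There is a tame additive family such that, along a sequence of values of $n$:

1) every selector has $EL_n(\hat\theta)-E\inf_\theta L_n(\theta)\ge1/4-o(1)$ for some distribution;

2) some minimizer of the plain error count has regret at least $1/6-o(1)$ for some distribution.

*Proof of Theorem 9:* For each $k\ge2$ choose a large $n=n_k$, a set $A_k$ of $n^2$ points, and further points called voters, indexed by $(k,b,i)$ with $b\le n$ and $i\le k$. All these points are distinct. A parameter is $\theta=(k,b,\sigma)$ with $\sigma\in\{-1,1\}^{A_k}$. Assign distinct numbers $t_\sigma\in(1,2)$.

At $x\in A_k$, voter $(k,b,i)$ casts $t_\sigma^i$ if $i<k$, and voter $(k,b,k)$ casts $\epsilon_k\sigma(x)-\sum_{i<k}t_\sigma^i$. All other votes are zero.

We first check tameness. A linear form in $s$ votes vanishes except for at most $s$ pairs $(k,b)$. For $k>s$ it equals
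$$\sum_{i<k}(c_i-c_k)t_\sigma^i+c_k\epsilon_k\sigma(x),$$
with at most $s$ nonzero $c_i$. The coefficients of the polynomial have at most $2s$ sign changes, and if $c_k\neq0$, one of them is $-c_k$.

The polynomials of degree less than $k$ with at most $2s$ sign changes and largest absolute coefficient $1$ form a compact set. By Descartes' rule, none of them has $2s+1$ positive roots. We can therefore take $\epsilon_k>0$ so small that, for all $s<k$, the last term affects the sign for at most $2s$ values of $\sigma$.

Order the parameters lexicographically by $(k,b,t_\sigma)$. Apart from the finitely many with $k\le s$, each linear form changes sign $O(s^2)$ times. A question depends on the signs of two forms, so $\Pi_s(M)\le C_sM$.

Now spread mass $1/2$ evenly over $A_k$, and mass $1/2$ evenly over the voters of level $k$, who have label 0. For fixed $k$, the number of $b$ whose $k$ voters each occur exactly once in the training sequence has mean of order $n$. Its variance is $O(n)$, because one observation changes it by at most $2$. If $n_k$ grows fast enough, such a $b$ exists with probability tending to one. The family then realizes every labeling of $A_k$.

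For 1), give the points of $A_k$ deterministic labels chosen at random. Then $E\inf_\theta L_n(\theta)\to0$, while the data reveal at most $2n$ of the $n^2$ labels.

For 2), let $P(Y=1\mid X)=1/3$ on $A_k$. A parameter from another level has error $1/6$. The labeling that follows the test majority at the tested points of $A_k$, and is 1 on the rest of $A_k$, minimizes the count. Its error tends to $1/3$. ■

*Remark 3—What Remains Open:* The family in Theorem 9 is not explicit. For the Gaussian kernel with several smoothing factors and one shared training sequence, we do not know whether the plain count attains the bound of Theorem 1, or whether $S(n,m)$ is polynomial.
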